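# A short proof of the nonlocal Kramers-Moyal formulas for stochastic dynamical systems with multiplicative Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlocal Kramers-Moyal formulas of Li and Duan recover the jump measure, drift and diffusion of a stochastic differential equation (SDE) with multiplicative stable noise from its short-time transition law. We derive all three formulas from one pathwise inequality and one application of Itô's formula. The argument needs only continuous coefficients. It uses no forward equation, Feller property, growth condition or exit-time estimate. The jump formula is proved unconditionally in integrated form. For continuous densities it is also proved pointwise, on every interval where the limit exists and is continuous. This proviso cannot be dropped: we give a system with smooth coefficients for which the pointwise formula fails on a whole interval.

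**Keywords:** Nonlocal Kramers-Moyal formulas · Lévy motion · short-time asymptotics

## 1 Introduction

Stable Lévy motions model fluctuations in which occasional large jumps accompany many small ones, such as those found by Ditlevsen in ice-core records [3]. They have infinite variance, so the classical Kramers-Moyal moments cannot identify the systems they drive. One can instead count the large increments and take moments of the small ones only.

Li and Duan developed this idea for additive noise [8, 9] and then for multiplicative noise [10, Theorem 1 and Corollary 2]. Yang, Gao and Chen have applied the additive formulas to generalized Langevin equations [13]. The derivation in [10] inserts a Dirac mass into the Fokker-Planck equation at time zero and evaluates the terms separately for each formula. It takes for granted that the density is regular up to time zero and that limits and singular integrals can be exchanged.

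Related limits are known in probability theory. Bentata and Cont used Itô's formula and right-continuity to differentiate $\mathbb E f(x(t))$ at zero, for $f\in C_b^2$ and square-integrable jumps [2, Theorem 2.1]. The closest work is that of Kühn and Schilling [6], on Feller processes whose generator has $C_c^\infty$ in its domain. Their Theorem 3.1 and Corollary 4.3 together give the integrated jump formula and both moment formulas for such processes. They first prove a maximal inequality from the symbol of the process, then vague convergence away from the starting point, and then a limit for locally smooth functions. However, the hypotheses of [10] place no restriction on growth, and even the flow $\mathrm dx=-x^3\mathrm dt$ is not Feller [5, Example 4.5].

Pointwise limits of densities are more delicate. Léandre [7] and Figueroa-López, Luo and Ouyang [4] obtained them by Malliavin calculus, under global smoothness and nondegeneracy assumptions.

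This note makes two contributions.

- **A shorter proof.** A single cutoff removes the discontinuities of the test function and localizes the process. Both operations can only decrease a nonnegative test function, so neither needs an error estimate at positive times.
- **The scope of the density formula.** Read pointwise with no regularity assumption at time zero, the first assertion of [10, Theorem 1] is false. We give a counterexample, and we prove the assertion under a condition that is also necessary when the density is continuous.

Section 2 states the formulas, and Section 3 gives the limit from which they follow. Section 4 presents the counterexample, and Section 5 discusses the scope of the results. The proofs are in the appendices, that of the main theorem being Appendix B.

## 2 Nonlocal Kramers-Moyal formulas

Consider the equation in $\mathbb R^n$

$$
\mathrm dx(t)=b(x(t-))\,\mathrm dt+\Lambda(x(t-))\,\mathrm dB_t+\sigma(x(t-))\,\mathrm dL_t,\qquad x(0)=z. \tag{1}
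$$

The Brownian motion $B$ and the components $L_1,\dots,L_n$ of $L$ are independent. Each $L_i$ is stable, with parameters $\alpha_i\in(0,2)$ and $\beta_i\in[-1,1]$ and with jump kernel

$$
W_i(y)=\frac{k_{\alpha_i}(1+\beta_i\operatorname{sgn}y)}{2|y|^{1+\alpha_i}},\qquad
k_\alpha=\frac{\alpha(1-\alpha)}{\Gamma(2-\alpha)\cos(\pi\alpha/2)}\ \ (\alpha\ne1),\qquad k_1=\frac2\pi .
$$

We assume that $b$, $a=\Lambda\Lambda^T$ and $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ are continuous and that $\sigma_i>0$. This includes the setting of [10], where $b\in C^1$ and $a\in C^2$. Throughout, $x(t)$ is any càdlàg solution, weak or strong. Its jumps in the coordinate direction $e_i$ have intensity

$$
w_i(x,y)=\sigma_i^{-1}(x)\,W_i\big(\sigma_i^{-1}(x)y\big)=\sigma_i(x)^{\alpha_i}W_i(y).
$$

As in [10, Eq. (3)], a jump of $x_i$ of size $y$ is compensated with the weight

$$
\chi_i(y)=\begin{cases}0,&\alpha_i<1,\\ \mathbf 1_{\{|y|<1\}},&\alpha_i=1,\\ 1,&\alpha_i>1.\end{cases}
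$$

Appendix A spells out this convention. The generator of (1) is then

$$
\begin{aligned}
\mathcal Af(x)={}&\sum_k b_k(x)\,\partial_kf(x)+\frac12\sum_{k,l}a_{kl}(x)\,\partial_k\partial_lf(x)\\
&+\sum_k\int_{\mathbb R\setminus\{0\}}\big[f(x+ye_k)-f(x)-\chi_k(y)\,y\,\partial_kf(x)\big]\,w_k(x,y)\,\mathrm dy .
\end{aligned}\tag{2}
$$

This expression is defined whenever $f$ is bounded, Borel, and $C^2$ near $x$.

Put $\Gamma=[-\varepsilon,\varepsilon]^n$. In the theorem, as in [10], $x(t)$ is assumed to have a density $p(x,t|z,0)$. Its $i$-th marginal is $p_i(x_i,t|z,0)$.

**Theorem 1** (Coefficients in terms of the transition density). *Let $z\in\mathbb R^n$, $\varepsilon>0$ and $1\le i,j\le n$.*

*1) On the set $|x_i-z_i|>\varepsilon$,*

$$
\lim_{t\downarrow0}t^{-1}p_i(x_i,t|z,0)=w_i(z,x_i-z_i) \tag{3}
$$

*in the following two senses.*

- *(a) The integrals over every interval in this set converge.*
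- *(b) Equality holds at every point of any open interval in this set on which $p_i(\cdot,t|z,0)$ is continuous for small $t>0$ and the limit on the left exists and is continuous.*

*2) The first truncated moment satisfies*

$$
\lim_{t\downarrow0}t^{-1}\int_{x-z\in\Gamma}(x_i-z_i)\,p(x,t|z,0)\,\mathrm dx=b_i(z)+R_i^\varepsilon(z),
$$

*where, with oriented integrals in the middle case,*

$$
R_i^\varepsilon(z)=\begin{cases}
\int_{-\varepsilon}^{\varepsilon}y\,w_i(z,y)\,\mathrm dy,&\alpha_i<1,\\[3pt]
\big(\int_{-\varepsilon}^{-1}+\int_1^{\varepsilon}\big)\,y\,w_i(z,y)\,\mathrm dy,&\alpha_i=1,\\[3pt]
-\int_{|y|>\varepsilon}y\,w_i(z,y)\,\mathrm dy,&\alpha_i>1.
\end{cases}
$$

*3) The second truncated moment satisfies*

$$
\lim_{t\downarrow0}t^{-1}\int_{x-z\in\Gamma}(x_i-z_i)(x_j-z_j)\,p(x,t|z,0)\,\mathrm dx=a_{ij}(z)+S_{ij}^\varepsilon(z),
$$

*where $S_{ij}^\varepsilon(z)=\delta_{ij}\int_{-\varepsilon}^{\varepsilon}y^2w_i(z,y)\,\mathrm dy$.*

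The condition in 1(b) makes explicit the regularity at time zero that is presupposed in [10, Appendix B]. That computation begins by writing the limit as $\partial_tp_i|_{t=0}$, and our condition holds whenever $p_i$ is $C^1$ up to $t=0$ away from $z_i$. Conversely, the right side of (3) is continuous. For continuous densities, 1(b) therefore covers every open interval on which the pointwise formula is true.

The version used with sample paths needs no density.

**Corollary 2** (Sample path form). *Let $Y(t)=x(t)-z$, $\varepsilon>0$ and $1\le i,j\le n$. As $t\downarrow0$:*

*1) for $c_1<c_2$ with $0\notin[c_1,c_2]$,*

$$t^{-1}\,\mathbb P\{Y_i(t)\in[c_1,c_2)\}\to\int_{c_1}^{c_2}w_i(z,y)\,\mathrm dy;$$

*2)* $\ t^{-1}\,\mathbb P\{Y(t)\in\Gamma\}\;\mathbb E[Y_i(t)\mid Y(t)\in\Gamma]\to b_i(z)+R_i^\varepsilon(z)$;

*3)* $\ t^{-1}\,\mathbb P\{Y(t)\in\Gamma\}\;\mathbb E[Y_i(t)Y_j(t)\mid Y(t)\in\Gamma]\to a_{ij}(z)+S_{ij}^\varepsilon(z)$.

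Appendix B proves the theorem and Appendix C the corollary. Appendix D treats rotationally symmetric noise.

## 3 Methods

Each formula concerns the expectation of a bounded function that is smooth near $z$ but has discontinuities elsewhere. One statement covers them all.

**Proposition 3** (Short-time limit). *Let $V\subset\mathbb R^n$ be an open set containing $z$ and almost every point of each line $z+\mathbb Re_k$. If $f$ is bounded and Borel on $\mathbb R^n$ and $C^2$ on $V$, then*

$$
D_tf:=\frac{\mathbb Ef(x(t))-f(z)}{t}\longrightarrow\mathcal Af(z)\qquad(t\downarrow0).
$$

The idea is as follows. For $f\ge0$, multiply $f$ by a cutoff $\varphi$ supported in $V$. Stop the process at the time $\tau$ when it leaves a ball containing the support of $\varphi$. Every path then satisfies

$$
f(x(t))\ \ge\ (\varphi f)(x(t\wedge\tau)).
$$

Itô's formula applies to the right side and gives a lower bound for $\liminf D_tf$. The matching upper bound is the same statement for $\sup f-f$. Thus we never estimate the probability of leaving the ball or of landing near a discontinuity. This removes the maximal inequality and the vague convergence step of [6].

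The ingredients are classical. The stopped Itô formula is Dynkin's formula, and the passage to $t=0$ is that of [2]. A bump function vanishing at the exit position is used in [6, Lemma 4.1] to estimate exit times. Obtaining a limit from two lower bounds is familiar from the portmanteau theorem. The saving comes from applying these devices together, directly to $f$.

## 4 Examples

**Example 1** (Explicit corrections). Dropping the index $i$ from $\alpha_i,\beta_i,\sigma_i$, integration of the kernel gives

$$
R_i^\varepsilon(z)=\begin{cases}\sigma(z)^\alpha k_\alpha\beta\,\dfrac{\varepsilon^{1-\alpha}}{1-\alpha},&\alpha\ne1,\\[6pt] \dfrac2\pi\,\sigma(z)\beta\ln\varepsilon,&\alpha=1,\end{cases}
\qquad
S_{ii}^\varepsilon(z)=\sigma(z)^\alpha k_\alpha\frac{\varepsilon^{2-\alpha}}{2-\alpha}.
$$

The second correction does not depend on the skewness, so the factor $\beta_i$ printed in [10, Eq. (23)] should be omitted.

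**Example 2** (Failure of the unrestricted pointwise formula). Choose a smooth function $\eta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set

$$
H(u,v)=\begin{cases}\eta(uv)\sin(\ln u),&u>0,\\0,&u\le0,\end{cases}\qquad h=\partial_uH .
$$

The function $H$ vanishes near the line $u=0$, so it is smooth on $\mathbb R^2$. Consider

$$
\mathrm dx_1=\mathrm dt+\mathrm dL_{1,t},\qquad \mathrm dx_2=\mathrm dL_{2,t},\qquad \mathrm dx_3=h(x_1,x_2)\,\mathrm dt+\mathrm dL_{3,t}, \tag{4}
$$

with $(\alpha_1,\beta_1)=(\alpha_2,\beta_2)=(\frac12,1)$ and $(\alpha_3,\beta_3)=(1,0)$. Here $b$ is smooth, $a=0$ and $\sigma$ is the identity, so the stated hypotheses of [10] hold.

**Proposition 4** (A moving peak). *System (4) has a unique global solution and a transition density. For $z=0$ and $t>0$, the marginal $p_3(\cdot,t|0,0)$ is bounded and continuous. Nevertheless,*

$$
\limsup_{t\downarrow0}t^{-1}p_3(y,t|0,0)=\infty\qquad\text{for every }y\in[-1,1].
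$$

Formula (3) would give $1/(\pi y^2)$ for $y\neq0$, so it does not even hold almost everywhere. The first coordinate acts as a clock. An early jump of $x_2$ of order $1/t$ carries $x_3$ to within $O(t)$ of $\sin(\ln t)$. This event has probability of order $t^{3/2}$, which is negligible in the integrated formula, but it creates a peak of height at least $c\,t^{1/2}$ in the density. The proof is in Appendix E. Picard and Savona also use rare large jumps, in their case to produce unbounded densities on Lie groups [11, Section 5.2].

## 5 Discussion

The three nonlocal Kramers-Moyal formulas are the values of $\mathcal Af(z)$ for an indicator, a truncated linear function and a truncated quadratic function. Two features of the proof are useful for modeling.

- **Growth.** The coefficients are evaluated only on bounded sets, so polynomial drifts and noise intensities need no separate treatment.
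- **Well-posedness.** The formulas hold for every solution. Uniqueness, the Markov property and nondegeneracy of $a$ play no role.

There are also two limitations.

- **Rates.** The proof gives no rate of convergence, and we do not address the statistical error bounds of [10].
- **Regularity of the density.** By Example 2, the condition in 1(b) does not follow from smoothness of the coefficients. Verifying it for a given model requires more information, such as the global assumptions of [4, 7].

## Appendix A. Stable Lévy processes and Itô's formula

Let $\mu_k$ be the random measure counting the jumps $y=\sigma_k(x(s-))\Delta L_{k,s}$. Its compensator is $\nu_k(\mathrm ds,\mathrm dy)=w_k(x(s-),y)\,\mathrm dy\,\mathrm ds$. The $k$-th jump term of (1) is

$$
\int_0^t\!\!\int y\,\big[\mu_k-\chi_k(y)\nu_k\big](\mathrm ds,\mathrm dy).
$$

This is the usual Itô integral against a strictly stable motion unless $\alpha_k=1$ and $\beta_k\ne0$. In that case a centering must be chosen, and we have taken the one in [10, Eq. (3)]. One may instead use the Itô integral against a motion with drift $d_k$ relative to the truncation $|\Delta L_k|<1$. All statements then hold with $b_k$ replaced by the continuous function $b_k+\sigma_k\,(d_k-\frac2\pi\beta_k\ln\sigma_k)$.

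Independent Lévy motions almost surely have no common jumps. Hence Itô's formula [1, Theorem 4.4.7] states that, for $g\in C_c^2(\mathbb R^n)$,

$$
\begin{aligned}
g(x(t))-g(z)-\int_0^t\mathcal Ag(x(s))\,\mathrm ds={}&\int_0^t(\nabla g^T\Lambda)(x(s-))\,\mathrm dB_s\\
&+\sum_k\int_0^t\!\!\int\big[g(x(s-)+ye_k)-g(x(s-))\big](\mu_k-\nu_k)(\mathrm ds,\mathrm dy).
\end{aligned}\tag{5}
$$

The right side is a local martingale.

The function $\mathcal Ag$ is continuous. Indeed, the bracket in (2) is continuous in $x$ and bounded by a constant times $|y|\wedge1$, $y^2\wedge1$ or $y^2\wedge|y|$, according as $\alpha_k<1$, $\alpha_k=1$ or $\alpha_k>1$. Each bound is integrable against $W_k$, and $w_k=\sigma_k^{\alpha_k}W_k$, so dominated convergence applies.

## Appendix B. Proof of Proposition 3 and Theorem 1

**Proof of Proposition 3.** It suffices to show that

$$
\liminf_{t\downarrow0}D_tf\ \ge\ \mathcal Af(z), \tag{6}
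$$

since (6) can then be applied to $-f$. Adding a constant to $f$ changes neither side, so assume $f\ge0$.

Take $\varphi\in C_c^\infty(V)$ with $0\le\varphi\le1$ and $\varphi=1$ near $z$. Then $g=\varphi f$ belongs to $C_c^2(\mathbb R^n)$ and $g(z)=f(z)$. Let $\tau$ be the first exit time of $x(t)$ from an open ball $U$ containing $\operatorname{supp}\varphi$. By right-continuity, $\tau>0$, and $x(\tau)\notin U$ when $\tau<\infty$. Therefore

$$
f(x(t))\ge g(x(t\wedge\tau)):
$$

for $t<\tau$ this is the inequality $f\ge g$, and for $t\ge\tau$ the right side is zero.

The continuous function $\mathcal Ag$ is bounded on $U$. So the local martingale (5), stopped at $\tau$, is bounded on finite time intervals and has mean zero. Consequently

$$
D_tf\ \ge\ \mathbb E\Big[\frac1t\int_0^{t\wedge\tau}\mathcal Ag(x(s))\,\mathrm ds\Big]\ \longrightarrow\ \mathcal Ag(z)\qquad(t\downarrow0),
$$

by right-continuity and bounded convergence. Since $g=f$ near $z$,

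$$
\mathcal Ag(z)=\mathcal Af(z)-\sum_k\int\big[(1-\varphi)f\big](z+ye_k)\,w_k(z,y)\,\mathrm dy .
$$

Now let $\varphi\to1$ pointwise on $V$ along a sequence, keeping $\varphi=1$ on a fixed ball of radius $r$ about $z$. The integrands tend to zero for almost every $y$ and are dominated by the integrable functions $\|f\|_\infty\mathbf 1_{\{|y|\ge r\}}w_k(z,y)$. The sum therefore tends to zero, which proves (6). ∎

**Proof of Theorem 1.** We apply Proposition 3 to three functions. Each has $f(z)=0$, so that $D_tf=t^{-1}\int f(x)p(x,t|z,0)\,\mathrm dx$. Each is smooth outside a closed set that avoids $z$ and meets every line $z+\mathbb Re_k$ in at most two points. We take $V$ to be the complement of that set.

1) Let $J$ be an interval at positive distance from $0$, and take $f(x)=\mathbf 1_J(x_i-z_i)$. Only the $i$-th jump term of (2) is nonzero at $z$, and

$$
\mathcal Af(z)=\int_Jw_i(z,y)\,\mathrm dy .
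$$

This proves (a).

For (b) we use Osgood's classical category argument. Let $I$ be the interval, and let $q$ be the limit of the continuous functions $q_m=m\,p_i(\cdot,1/m|z,0)$, with $m$ large. Any nondegenerate compact interval in $I$ is covered by the closed sets $\{\sup_mq_m\le N\}$, $N\in\mathbb N$. By Baire's theorem, it contains an open interval on which the $q_m$ are uniformly bounded. There, bounded convergence and (a) show that $q$ and $w_i(z,\cdot-z_i)$ have the same integral over every subinterval. These two continuous functions thus agree on a dense subset of $I$, and hence on $I$.

2) Take $f(x)=(x_i-z_i)\mathbf 1_\Gamma(x-z)$. At $z$, its gradient is $e_i$ and its Hessian is zero. Also $f(z+ye_k)=\delta_{ik}\,y\,\mathbf 1_{\{|y|\le\varepsilon\}}$. Hence

$$
\mathcal Af(z)=b_i(z)+\int y\,\big[\mathbf 1_{\{|y|\le\varepsilon\}}-\chi_i(y)\big]\,w_i(z,y)\,\mathrm dy=b_i(z)+R_i^\varepsilon(z).
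$$

3) Take $f(x)=(x_i-z_i)(x_j-z_j)\mathbf 1_\Gamma(x-z)$. At $z$, its gradient is zero and its Hessian is $e_ie_j^T+e_je_i^T$. Also $f(z+ye_k)=\delta_{ik}\delta_{jk}\,y^2\,\mathbf 1_{\{|y|\le\varepsilon\}}$. Since $a$ is symmetric,

$$
\mathcal Af(z)=a_{ij}(z)+S_{ij}^\varepsilon(z).\qquad∎
$$

## Appendix C. Proof of Corollary 2

The three expressions are $t^{-1}\mathbb Ef(x(t))$ for the three functions above, with $J=[c_1,c_2)$. Proposition 3 does not assume a density, so it gives the same limits. ∎

## Appendix D. Rotationally symmetric Lévy noise

Suppose that $L$ has kernel $W(y)=c|y|^{-n-\alpha}$ on $\mathbb R^n$ and that $\sigma$ is a positive continuous scalar function. Put $w(x,y)=\sigma^{-n}(x)W(y/\sigma(x))=\sigma(x)^\alpha W(y)$. The jump part of (2) becomes

$$
\int_{\mathbb R^n\setminus\{0\}}\big[f(x+y)-f(x)-\mathbf 1_{\{|y|<1\}}\,y\cdot\nabla f(x)\big]\,w(x,y)\,\mathrm dy .
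$$

With this integral in place of the sum over $k$, the proof of Proposition 3 applies to every open set $V\ni z$ whose complement is Lebesgue null.

Indicators of boxes and annuli away from $z$ give the integrated form of $t^{-1}p(x,t|z,0)\to w(z,x-z)$. The argument for 1(b), with boxes in place of intervals, gives the pointwise form under the corresponding condition on $p$. For monomials truncated to $|x-z|<\varepsilon$, the odd integrals vanish by symmetry. The two moment limits are then

$$
b_i(z)\qquad\text{and}\qquad a_{ij}(z)+\delta_{ij}\int_{|y|<\varepsilon}y_i^2\,w(z,y)\,\mathrm dy,
$$

as stated in [10, Appendix D].

## Appendix E. Proof of Proposition 4

We use these standard facts [12]. The motions $L_1$ and $L_2$ are the sums of their jumps, which are positive and form Poisson point processes of intensity $k_{1/2}\,\xi^{-3/2}\,\mathrm ds\,\mathrm d\xi$. By scaling, $\rho=\mathbb P\{L_{1,t}\le t^2\}>0$ does not depend on $t$. The variable $L_{3,t}$ has the Cauchy density $t/[\pi(t^2+y^2)]$.

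System (4) is solved uniquely and globally by successive integration. The pair $(x_1(t),x_2(t))$ has a density, and $x_3(t)$ is a function of the paths of $L_1,L_2$ plus the independent variable $L_{3,t}$. Hence $x(t)$ has a density. For $z=0$,

$$
p_3(y,t|0,0)=\mathbb E\,\frac{t}{\pi\big(t^2+(y-A_t)^2\big)},\qquad A_t=\int_0^th(s+L_{1,s},L_{2,s})\,\mathrm ds, \tag{7}
$$

which is bounded and continuous in $y$.

For $u>0$,

$$
h(u,v)=v\,\eta'(uv)\sin(\ln u)+u^{-1}\eta(uv)\cos(\ln u).
$$

On the support of $h$ we have $u^{-1}\le v$, and the derivatives of $\eta$ vanish outside $[1,2]$. Differentiating once more therefore gives $|\nabla h(u,v)|\le C(1+v^2)$ on $\mathbb R^2$.

Fix $t\le1$, and let $E_t$ be the intersection of three independent events:

- $L_2$ has exactly one jump whose time and size $(T,\xi)$ lie in $(0,t/3]\times[2/t,3/t]$;
- the jumps of $L_2$ up to time $t$ outside this rectangle sum to at most $t^2$;
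- $L_{1,t}\le t^2$.

The rectangle has intensity $\lambda t^{3/2}$ for a constant $\lambda>0$. The sum in the second event is at most $L_{2,t}$, so that event has probability at least $\rho$. Thus

$$
\mathbb P(E_t)\ge\rho^2\lambda e^{-\lambda}\,t^{3/2}.
$$

On $E_t$, for all $s\le t$, the point $(s+L_{1,s},L_{2,s})$ is within $2t^2$ of $(s,\xi\mathbf 1_{\{s\ge T\}})$. Both points lie in the strip $0\le v\le4/t$, where $|\nabla h|\le17Ct^{-2}$. Since $h(s,0)=0$, we obtain

$$
\Big|A_t-\int_T^th(s,\xi)\,\mathrm ds\Big|\le 34C\,t .
$$

Moreover $T\xi\le1$ and $t\xi\ge2$, so

$$
\int_T^th(s,\xi)\,\mathrm ds=H(t,\xi)-H(T,\xi)=\sin(\ln t).
$$

Restricting the expectation in (7) to $E_t$ now gives

$$
p_3(\sin(\ln t),t|0,0)\ \ge\ \frac{\mathbb P(E_t)}{\pi\big(1+(34C)^2\big)\,t}\ \ge\ c\,t^{1/2},
$$

with $c>0$ independent of $t$. Given $y\in[-1,1]$, put $t_m=\exp(\arcsin y-2\pi m)$ for $m\geq1$. Then $t_m\downarrow0$, $\sin(\ln t_m)=y$, and

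$$
t_m^{-1}p_3(y,t_m|0,0)\ge c\,t_m^{-1/2}\to\infty.\qquad∎
$$
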